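# Spectral Embedding of Graphs with General Degrees in Sublinear Time, up to Eigenvalue Ratio 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering maps each node of a graph to its entries in the bottom $k$ eigenvectors of a Laplacian. We ask how far apart $\lambda_k$ and $\lambda_{k+1}$ must be if this map is to be computed from a polynomially small part of the graph. We work with the degree-corrected random-walk Laplacian, and assume no random graph model and no bound on the degrees.

Let $N$ be the sum of the corrected degrees and let $\ell\in(0,1)$ be a known constant. Suppose that $\lambda_k\le\frac34\ell$ and $\lambda_{k+1}\ge\ell$, that $k$ is at most a small power of $N$, and that the $k$ eigenvectors are mildly delocalized. Given sorted adjacency lists, our algorithm preprocesses the graph in time $N^{1-c}$ for a constant $c>0$. It then embeds any requested node in time a small power of $N$, with vanishing mean-square error. We prove that $3/4$ cannot be replaced by $0.7501$, even for graphs of maximum degree three.

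More generally, the algorithm works when $\lambda_k\le 1-a$ and $\lambda_{k+1}\ge 1-b$ for constants with $2a^2>b(1+b)$. For every $d\ge3$, this curve is the exact threshold in the limit as $b$ decreases to $2\sqrt{d-1}/d$.

**Keywords:** Spectral clustering, degree-corrected Laplacian, sublinear algorithms

## 1. Introduction

Spectral clustering first embeds the nodes of a graph using a few eigenvectors of a Laplacian, and then clusters the resulting points. Only the first step looks at the graph. In this paper, we study when that step can be carried out without reading most of the graph.

Our starting point is the work of Chaudhuri, Chung and Tsiatas (2012), who introduced the degree-corrected Laplacian to handle graphs with general degrees. Their algorithm learns a subspace from half of the nodes, and places each remaining node using only its own edges. They prove that it succeeds on a planted partition model with well-separated clusters. This leads to two questions. Can the half be replaced by a polynomially small part? If so, how much separation is needed when no generative model is available?

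Without a model, the natural measure of separation is the ratio $\lambda_k/\lambda_{k+1}$. An algorithm that reads the whole graph can exploit any constant gap. The sublinear algorithms of Chiplunkar et al. (2018) and Gluch et al. (2021) need the ratio to be a very small constant, and the lower bound of Chiplunkar et al. does not locate the point at which sublinear time stops being possible.

We locate this point to within $10^{-4}$. For a constant gap, mildly delocalized eigenvectors and $k$ at most a small power of the graph size, a ratio of $3/4$ always permits sublinear time. A ratio of $0.7501$ does not. Both statements come from the curve
$$a=\sqrt{b(1+b)/2},$$
where $1-a$ and $1-b$ are the bounds on $\lambda_k$ and $\lambda_{k+1}$. The algorithm works everywhere above this curve. The lower bound meets the curve at each of the points $b=2\sqrt{d-1}/d$.

The analysis has two main ingredients. The first is that a short random walk on such a graph contracts in the $\ell_{4/3}$ norm at rate $\sqrt{b(1+b)/2}$. This does not give an algorithm by itself, because the walks that carry information about the clusters may be a tiny fraction of all walks. The second ingredient is a way of finding those walks in an arbitrary graph. We repeatedly split a power of the walk matrix into a part that is visible through collisions and a remainder of smaller mass. A potential argument shows that every direction in the eigenspace is picked up after a bounded number of splits.

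Our results concern where sublinear time is possible. The exponent $c$ that we obtain is small, and we do not determine its best value.

## 2. Preliminaries

**Degree-corrected Random-walk Laplacian.** Let $G=(V,E)$ be a simple graph with adjacency matrix $A$ and diagonal degree matrix $T$. Fix an integer $\tau\ge0$ with $\deg(v)+\tau\ge1$ for all $v$, and put
$$P=(T+\tau I)^{-1}A,\qquad N=2|E|+\tau|V|,\qquad \pi(v)=\frac{\deg(v)+\tau}{N}.$$
If $\tau$ is at most the average degree, then $N\le4|E|$. The Laplacian $I-P$ is self-adjoint on $L^2(\pi)$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The case $\tau=0$ is the usual random-walk Laplacian.

**Spectral Embedding.** Let $\psi_1,\psi_2,\dots$ be corresponding right eigenvectors, orthonormal in $L^2(\pi)$. The embedding is $F(v)=(\psi_1(v),\dots,\psi_k(v))$. We write $\mathcal E$ for the span of $\psi_1,\dots,\psi_k$ and $\Pi$ for the orthogonal projection onto it. We use eigenvectors throughout, whereas Chaudhuri et al. (2012) use singular vectors.

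**Gapped Graphs.** We call $(G,\tau,k)$ *$(a,b,\delta)$-gapped* if
$$\lambda_k\le1-a,\qquad \lambda_{k+1}\ge1-b,\qquad \max_v|F(v)|^2\le N^{1-\delta}.$$
The last condition is our delocalization assumption. Every graph satisfies it with $\delta=0$.

**Access Model.** The sorted adjacency lists are stored consecutively, together with an array of their offsets. Reading a word, real arithmetic, evaluating an elementary function and drawing a standard random variable each take unit time. An *oracle* runs a preprocessing phase and then answers queries about single nodes. Each node has its own random bits, so the answers define a function on $V$.

**Stubs.** Give node $v$ one stub for each incident edge and $\tau$ further stubs. Let $X$ be the set of all $N$ stubs, with inner product $\langle f,g\rangle=N^{-1}\sum_xf(x)g(x)$. This identifies $L^2(\pi)$ with the functions on $X$ that depend only on the node.

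Let $S$ be the matrix that exchanges the two stubs of each edge and is zero on the other stubs. Let $J_0$ average over the stubs of each node. Then $J_0SJ_0$ equals $P$ on $L^2(\pi)$ and vanishes on its orthogonal complement, so we denote it by $P$ as well. It is symmetric and substochastic. A $P$-walk dies with the missing probability, and functions evaluated on a dead walk are zero. By binary search, drawing a uniform stub or taking one step costs $O(\log N)$.

**A Sparse Substitute for $P$.** Fix $0<b<a\le1$ with $2a^2>b(1+b)$. Choose $\epsilon>0$ and $r$ so that
$$r_0:=\sqrt{(b+3\epsilon)(1+b+3\epsilon)/2}<r<a,\qquad\text{and put }\kappa=\tfrac12\ln(a/r).$$
Strongly explicit bounded-degree expanders exist on any number of vertices (Goldreich, 2020). Placing a fixed power of a lazy expander walk on the stubs of each node gives a symmetric stochastic matrix $J$ with $\|J-J_0\|\le\epsilon$. Let $W=JSJ$. This matrix is symmetric and substochastic, and each row has at most $D$ nonzero entries, for a constant $D\ge2$. Moreover $\|W-P\|\le2\epsilon$, and $\langle\psi,W\psi\rangle=\langle\psi,P\psi\rangle$ for $\psi\in\mathcal E$.

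**Step Polynomials.** For $0<\xi\le\frac12$, let $m=\lceil8(a-b)^{-2}\ln(1/\xi)\rceil$ and
$$p_\xi(x)=\Pr\left[\mathrm{Bin}\big(m,\tfrac{1+x}2\big)\ge\tfrac{2+a+b}4\,m\right].$$
This polynomial maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality it is at most $\xi$ on $[-1,b]$ and at least $1-\xi$ on $[a,1]$. Hence $\|p_\xi(P)-\Pi\|\le\xi$ on a gapped graph. The sum of its absolute coefficients satisfies $\|p_\xi\|_1\le2^m\le\xi^{-C_0}$, with $C_0=C_0(a,b)$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of a function or the spectral norm of a matrix. The notation $\tilde O$ hides powers of $\ln N$. "With high probability" means with probability $1-o(1)$, and $N$ is always assumed large. We set
$$\eta=\min\Big\{\frac14,\frac{\kappa}{100(C_0+2)}\Big\},\qquad j=\Big\lceil\frac{4\ln D}{\eta}\Big\rceil,\qquad t_0=\lfloor\gamma\ln N\rfloor,$$
where $\gamma=\gamma(a,b,\delta)>0$ is a small constant fixed in Section 4.2.

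## 3. Algorithm

The algorithm is organized in stages. A *stage* is a tuple $(Q,t,z,s)$, where $Q$ is a symmetric matrix on $X$ and
$$0\le Q\le(W/r)^t\ \text{ entrywise},\qquad \sum_yQ(x,y)\le e^{zt}\ \text{ for all }x,\qquad z\ge s\ge\kappa.\tag{1}$$
Its parameters are
$$L=e^{jt},\qquad\theta=L^{-6(z-\kappa)},\qquad\mu=L^z\theta^{-1/2},\qquad\text{so that }\ \theta^2\mu^3=L^{3\kappa}.\tag{2}$$

To draw a *cloud* of a stub $x$, release a Poisson$(\mu)$ number of walkers at $x$. Each takes $j$ steps with the substochastic matrix $e^{-zt}Q$, and the cloud is the set of final positions. By Poisson splitting, each stub $u$ belongs to the cloud independently, with probability
$$\alpha(x,u)=1-\exp\big(-\theta^{-1/2}Q^j(x,u)\big).$$
Let $M(x,y)$ be $\theta$ times the probability that independent clouds of $x$ and $y$ meet, and let $R$ be the remainder:
$$M(x,y)=\theta\Big(1-\prod_u\big(1-\alpha(x,u)\alpha(y,u)\big)\Big),\qquad R=Q^{2j}-M.$$

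The first stage is $((W/r)^{t_0},t_0,\ln(1/r),\kappa)$. A stage with $z-s\ge\eta$ has two children,
$$(R,\,2jt,\,z-\eta,\,s)\qquad\text{and}\qquad(M,\,2jt,\,z,\,s+\eta).$$
Since $z-s$ drops by $\eta$ in each generation, the number of stages depends only on $a$ and $b$. Let $L_0$ and $\Lambda$ be the smallest and largest values of $L$. None of these matrices is stored. Their rows are computed when a walker needs them.

> **Algorithm 1: Landmark Embedding**
>
> **Input:** Access to $G$, and the numbers $\tau,k,a,b,\delta$.
>
> **Output:** An oracle for a map $\hat F:V\to\mathbb R^k$.
>
> Perform Steps 1–3 for every stage, and then Steps 4–5 once.
>
> 1. Draw $K=\lceil NL^{-\kappa/2}/\mu\rceil$ independent uniform stubs $y_1,\dots,y_K$, called *landmarks*, and store a cloud of each. The *feature vector* $\phi(x)\in\{0,1\}^K$ of a stub $x$ records which landmark clouds meet a fresh cloud of $x$.
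>
> 2. Put $\varrho=L^{\kappa/4}\mu^2/N$ and $\xi=L^{-6\eta}$. Let $x_0,x_1,\dots$ be a $P$-walk from a uniform stub, and define
> $$\Sigma=\varrho I+\mathbb E\,\phi(x_0)\phi(x_0)^\top,\qquad \Gamma_i=\mathbb E\,\phi(x_0)\phi'(x_i)^\top,$$
> where $\phi'$ uses an independent cloud. Form empirical versions $\hat\Sigma$ and $\hat\Gamma_i$, for $i\le\deg p_\xi$, from $m_1=\lceil2\mu\varrho^{-1}\xi^{-2C_0-2}\ln^3N\rceil$ samples each. Let $\hat\Gamma$ be the symmetric part of $\sum_ip_i\hat\Gamma_i$, where the $p_i$ are the coefficients of $p_\xi$.
>
> 3. Let $\chi(x)=\big(1-(1-x^2/9)^{\lceil L^{11\eta}\rceil}\big)^{\lceil\ln N\rceil}$ and $k_1=k\lceil\ln N\rceil$. Let $\Omega$ be a $K\times k_1$ matrix of independent centered Gaussians of variance $1/k_1$. Compute
> $$U=\hat\Sigma^{-1/2}\,\chi\big(\hat\Sigma^{-1/2}\hat\Gamma\hat\Sigma^{-1/2}\big)\,\Omega.$$
>
> 4. Let $h(x)$ be the concatenation of the vectors $U^\top\phi(x)$ over all stages, and let $p=p_{\Lambda^{-9}}$. A *trial* at a node $v$ picks $i$ with probability $|p_i|/\|p\|_1$, runs a $P$-walk for $i$ steps from a uniform stub of $v$, and returns $\mathrm{sign}(p_i)\|p\|_1h(x_i)$. Let $\hat g(v)$ be the average of $\lceil\|p\|_1^2\Lambda^{16}\rceil$ trials, projected onto the ball of radius $(\Lambda N^{1-\delta})^{1/2}$.
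>
> 5. Average $\hat g(v)\hat g(v)^\top$ over $\lceil N^{1-\delta}\Lambda^{14}\rceil$ independent runs with $v\sim\pi$. Let $\omega_1,\dots,\omega_k$ be the top eigenvalues of the result, with unit eigenvectors $e_1,\dots,e_k$. Let $B$ have rows $\omega_i^{-1/2}e_i^\top$.
>
> On query $v$, return $\hat F(v)=B\hat g(v)$.

The matrices in Step 2 are stored as lists of sparse samples. Appendix A.2 shows how to perform Step 3 without forming any matrix square root.

A cloud has more than $2\mu$ walkers with probability at most $e^{-\mu/3}$, which is smaller than every power of $1/N$. The algorithm replaces such a cloud by the empty set. All quantities below are polynomially bounded, so this changes their expectations negligibly.

## 4. Analysis

We now state the guarantees of Algorithm 1.

**Theorem 1 (Main Theorem, general case)** *Let $0<b<a\le1$ satisfy $2a^2>b(1+b)$, and let $0<\delta<1$. There is $c=c(a,b,\delta)>0$ for which the following holds. If $(G,\tau,k)$ is $(a,b,\delta)$-gapped and $k\le N^c$, then Algorithm 1 has preprocessing time $O(N^{1-c})$ and answers each query in time $O(N^\delta)$. With high probability, there is an orthogonal matrix $O$ such that*
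$$\sum_v\pi(v)\,\big|\hat F(v)-OF(v)\big|^2\le N^{-c}.\tag{3}$$

A gapped graph remains gapped when $\delta$ is decreased, so the query time can be made any fixed power of $N$, at the price of a smaller $c$.

**Theorem 2 (Main Theorem, ratio form)** *Fix $\ell,\delta\in(0,1)$. There is $c>0$ such that the conclusions of Theorem 1 hold whenever $\lambda_k\le\frac34\ell$, $\lambda_{k+1}\ge\ell$, $\max_v|F(v)|^2\le N^{1-\delta}$ and $k\le N^c$.*

If the exact embedding separates a partition, the oracle recovers that partition.

**Corollary 3** *In the setting of Theorem 1, let $w,\Delta>0$ be known constants. Let $V_1,\dots,V_k$ be a partition with $\pi(V_i)\ge w$, and let $\mathbf m_1,\dots,\mathbf m_k$ be points at mutual distance at least $\Delta$. Suppose that the nodes $v\in V_i$ with $|F(v)-\mathbf m_i|>\Delta/30$, taken over all $i$, have total mass $\epsilon_0\le w/4$. Then, within the same time bounds, an oracle labels the nodes so that with high probability the misclassified mass is at most $\epsilon_0+o(1)$, up to a permutation of the labels.*

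### 4.1. Main Lemmas

Throughout this section, the hypotheses of Theorem 1 hold, and $\gamma$ and $c$ are as chosen in Section 4.2. The first lemma is the source of the threshold.

**Lemma 4 (Decay in $\ell_{4/3}$)** *If $t\ge t_0$ and $D^{t+1}\le N^{\delta/2}$, then for every stub $x$,*
$$\sum_y\big(W^t(x,y)/r^t\big)^{4/3}\le1.$$

**Lemma 5 (Splitting)** *At every stage, $M$ and $R$ are symmetric and $0\le M,R\le Q^{2j}$ entrywise. The row sums of $M$ are at most $L^{2z}$, and those of $R$ are at most $L^{2(z-\eta)}$. In particular, all stages satisfy (1). A cloud can be drawn in time $O(\mu L^\eta)$.*

We say that a stage *captures* a unit vector $\psi\in\mathcal E$ if
$$\langle\psi,M\psi\rangle\ge2L^{2s}\qquad\text{and}\qquad\|M\psi\|\le2L^{2s+2\eta}.$$

**Lemma 6 (Capture)** *Every unit vector in $\mathcal E$ is captured by some stage.*

For $\psi\in\mathcal E$, put $g_\psi=\mathbb E[\psi(x)\phi(x)]$. Here $x$ is uniform and the landmark clouds are held fixed.

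**Lemma 7 (Landmarks)** *With high probability over Step 1, the following hold at every stage.*

1. *Every feature vector satisfies $|\phi(x)|^2\le2\mu\ln N$.*
2. *Every $\psi$ captured by the stage satisfies $|\Sigma^{-1/2}g_\psi|^2\ge L^{-4\eta}/10$.*

**Lemma 8 (Dimension Reduction)** *Steps 1–3 of a stage can be carried out in time $O(kNL^{-\kappa/8})$. With high probability, $\mathbb E|U^\top\phi(x)|^2\le3k\ln N$, and $|U^\top g_\psi|\ge L^{-2\eta}/30$ for every $\psi$ captured by the stage.*

### 4.2. Proofs of the Main Theorems

**Proof (Of Theorem 1)** We first fix the constants. When $k\le\Lambda$, one evaluation of $\hat g$ and of $\hat g\hat g^\top$ takes time at most $\Lambda^{C}$, where $C$ depends only on $a$ and $b$. Every time parameter $t$ is a bounded multiple of $t_0$. We can therefore choose $\gamma$ so that
$$\Lambda^{C+14}\le N^{\delta/2},\qquad\text{and at every stage}\quad D^{2jt+1}\le N^{\delta/2},\quad\mu L^{\kappa}\le N.$$
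Next choose $0<c\le\delta/4$ with $N^c\le\min\{L_0^{\kappa/32},L_0^{1/2}\}$. By Lemma 8, Steps 1–3 take time $O(N^{1-3c})$. Step 5 takes time $O(N^{1-\delta/2})$, and a query takes time $O(N^\delta)$.

Now condition on the conclusions of Lemma 8. Let $H(x)=\mathbb E[h(x)\mid x]$ and $Y=\mathbb E[h(x)F(x)^\top]$, so that $\Pi H=YF$. We have $\|Y\|^2\le\mathbb E|h|^2\le\Lambda$.

For a unit vector $e\in\mathbb R^k$, put $\psi=\langle e,F\rangle$. Then $Ye$ is the concatenation of the vectors $U^\top g_\psi$. By Lemmas 6 and 8, the least singular value of $Y$ is at least $\Lambda^{-2\eta}/30\ge1/\Lambda$.

The mean of a trial is $J_0\,p(P)H$, whose squared distance from $YF$ in $L^2(\pi)$ is at most $\Lambda^{-18}\cdot\Lambda$. When $v\sim\pi$, the law of $x_i$ is dominated by the uniform law, so a trial has second moment at most $\|p\|_1^2\Lambda$. The ball in Step 4 contains $YF(v)$, so projecting onto it does not increase the error. Hence
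$$\mathbb E\,|\hat g(v)-YF(v)|^2\le\Lambda^{-17}+\Lambda^{-15}\le\Lambda^{-14}.\tag{4}$$

It follows that $\|\mathbb E\hat g\hat g^\top-YY^\top\|\le3\Lambda^{-13/2}$. Also $\mathbb E|\hat g|^4\le4\Lambda^2N^{1-\delta}$, so the sampling error in Step 5 has root-mean-square Frobenius norm at most $2\Lambda^{-6}$. With high probability, the matrix computed there is thus within $\Lambda^{-5}$ of $YY^\top$.

On this event $\omega_k\ge\Lambda^{-2}/2$, and so
$$\|B\|^2\le2\Lambda^2,\qquad\|BYY^\top B^\top-I_k\|\le2\Lambda^{-3}.$$
The square matrix $BY$ is therefore within $2\Lambda^{-3}$ of an orthogonal matrix $O$. By (4), the expectation of the left side of (3) is at most $4\Lambda^{-12}+8k\Lambda^{-6}\le\Lambda^{-4}$. Since $\Lambda\ge N^c$, Markov's inequality gives (3). ■

**Proof (Of Theorem 2)** Take $a=1-\frac34\ell$ and $b=1-\ell$. Then $2a^2-b(1+b)=\ell^2/8>0$, and Theorem 1 applies. ■

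**Proof (Of Corollary 3)** Call $v\in V_i$ *good* if $|\hat F(v)-O\mathbf m_i|\le\Delta/20$. By (3), the other nodes have mass at most $\epsilon_0+o(1)$.

Sample $\lceil\ln N\rceil$ nodes from $\pi$. Retain those whose images lie within $\Delta/10$ of at least a $w/2$ fraction of the sampled images. With high probability, the sample contains a good node from every cluster, all good sampled nodes are retained, and every retained image is within $\Delta/10$ of a good one. Every retained image is then within $3\Delta/20$ of some $O\mathbf m_i$.

Choose a maximal set of retained images at mutual distance more than $\Delta/2$. It has exactly one point near each $O\mathbf m_i$. Assigning each node to the nearest of these points labels every good node correctly. ■

## 5. Lower Bounds

This section shows that the curve in Theorem 1 cannot be lowered at the Ramanujan values $b_d=2\sqrt{d-1}/d$. The bound counts only the words read. It holds for adaptive algorithms with unlimited computation.

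**Theorem 9** *Let $d\ge3$, and let $b_d<b<a$ satisfy $2a^2<b_d(1+b_d)$. Take $\tau=0$ and $k=2$. There are $\delta>0$ and a sequence of distributions on simple $d$-regular graphs, with $N\to\infty$, such that:*

1. *With high probability, the graph is $(a,b,\delta)$-gapped and $\sum_v\pi(v)|\psi_2(v)|\ge\delta$.*
2. *Let $c>0$. If an oracle computes $f:V\to[-1,1]$ and reads $O(N^{1-c})$ words in preprocessing and per query, then $\langle f,\psi_2\rangle\to0$ in probability.*

*In particular, no oracle with these budgets makes the left side of (3) tend to zero with probability bounded away from zero.*

Theorems 1 and 9 together show that, as $b$ decreases to $b_d$, the critical value of $a$ converges to $\sqrt{b_d(1+b_d)/2}$. Subdividing the edges of the graphs with $d=3$ gives the counterpart of Theorem 2.

**Corollary 10** *There are $\ell,\delta\in(0,1)$ such that conclusion 2 of Theorem 9, and its consequence for (3), hold for a distribution on graphs of maximum degree three which with high probability satisfy $\lambda_2\le0.7501\,\ell$, $\lambda_3\ge\ell$ and $\max_v|F(v)|^2\le N^{1-\delta}$.*

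We do not know whether the critical ratio is exactly $3/4$, or whether the curve is sharp at other values of $b$.

## 6. Related Work

Spectral partitioning with skewed degrees was analyzed by Dasgupta et al. (2004). Chaudhuri et al. (2012) introduced the degree correction used here, and Qin and Rohe (2013) and Dall'Amico et al. (2020) studied it further. Bshouty and Long (2010) find planted partitions in nearly linear time under a stronger separation condition. All of these works assume a random graph model. Basu et al. (2026) study exact recovery in block models with limited, noisy access to the network.

Sublinear algorithms for worst-case cluster structure go back to the expansion tester of Goldreich and Ron (2000), which counts collisions of random walks. Czumaj et al. (2015) extended it to several clusters.

The closest works to ours are those of Chiplunkar et al. (2018) and Gluch et al. (2021). The first tests cluster structure in graphs with general degrees, when the outer and inner conductances satisfy $\varphi_{\rm out}\le\varphi_{\rm in}^2/480$. The second gives an oracle for inner products in the spectral embedding of a regular graph, when $\varphi_{\rm out}\le\varphi_{\rm in}^2/10^5$. By Cheeger's inequalities, these conditions force eigenvalue ratios of at most $1/120$ and $4\cdot10^{-5}$. For small enough ratios their running times are close to $\sqrt N$, which is much better than ours, and the guarantee of Gluch et al. holds for every pair of nodes. Like them, we use collisions with a random set of landmarks.

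Our hard instances are two-fold covers built from the NoisyParities problem of Chiplunkar et al. (2018). They prove an $n^{1/2+\Omega(\varepsilon)}$ query bound at noise rate $\varepsilon$ by Fourier analysis. Lemma 12 below gives $n^{1-o(1)}$ whenever $(d-1)(1-2\varepsilon)^4<1$.

Several of our tools are borrowed. Lemma 4 rests on a discrete Stroock–Varopoulos inequality (Varopoulos, 1985), whose constant $4(p-1)/p^2$ equals $3/4$ at $p=4/3$. The matrix $W$ is a zig-zag product (Reingold et al., 2002). Steps 2 and 3 use ridge-regularized sampling in the spirit of Alaoui and Mahoney (2015). Lemma 11 applies the polynomial method of Chen et al. (2024) to biased signs.

## Appendix A. Appendix

### A.1. Standard facts

We use the following results.

* **Matrix Bernstein** (Tropp, 2012). Let $Z$ be a random $K\times K$ matrix such that $\|Z\|$, $\|\mathbb EZZ^\top\|$ and $\|\mathbb EZ^\top Z\|$ are at most $\beta$. For $\varepsilon\le1$, the mean of $m$ independent copies is within $\varepsilon$ of $\mathbb EZ$, except with probability $2K\exp(-\Omega(m\varepsilon^2/\beta))$.
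* **Randomized coordinate descent** (Leventhal and Lewis, 2010). For a linear system with positive definite matrix $Z$, choose coordinate $i$ with probability $Z_{ii}/\mathrm{tr}\,Z$ and solve equation $i$ for it. Each step multiplies the expected squared error in the $Z$-norm by at most $1-\lambda_{\min}(Z)/\mathrm{tr}\,Z$.
* **Burkholder's inequality** (Burkholder, 1988). For martingale differences $d_i$ and $p\ge2$, $\|\sum d_i\|_p\le p\,\|(\sum d_i^2)^{1/2}\|_p$.
* **Markov's polynomial inequality.** A polynomial $f$ of degree $t$ satisfies $\max_I|f'|\le(2t^2/|I|)\max_I|f|$ on any interval $I$.

### A.2. Proofs of the main lemmas

**Proof (Of Lemma 4)** Let $g\ge0$ be supported on at most $N^{\delta/2}$ stubs. By Cauchy–Schwarz and delocalization,
$$\|\Pi g\|^2\le\|g\|^2\cdot\frac1N\sum_{x\in\mathrm{supp}\,g}|F(x)|^2\le N^{-\delta/2}\|g\|^2.$$
Hence $g^\top Wg\le(b+3\epsilon)|g|^2$. Symmetrizing and applying Cauchy–Schwarz again,
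$$\sum_{u,y}W(u,y)\,g_u^{1/2}g_y^{3/2}=\sum_{u,y}W(u,y)\sqrt{g_ug_y}\;\frac{g_u+g_y}2\le\sqrt{g^\top Wg}\,\sqrt{\frac{|g|^2+g^\top Wg}2}\le r_0|g|^2.$$

Fix $r_1\in(r_0,r)$, and let $f=\sum_{i=0}^tr_1^{-i}W^i\mathbf 1_x$. Its support has at most $D^{t+1}$ elements, and $f\le\mathbf 1_x+r_1^{-1}Wf$. Multiply this inequality by $f^{1/3}$, sum, and apply the previous display to $g=f^{2/3}$. With $\nu=(\sum_yf_y^{4/3})^{3/4}$, this gives
$$\nu^{4/3}\le\nu^{1/3}+(r_0/r_1)\,\nu^{4/3}.$$
Thus $\nu\le(1-r_0/r_1)^{-1}$. The lemma follows, because $W^t\mathbf 1_x\le r_1^tf$ and $(r_1/r)^{t_0}\to0$. ■

**Proof (Of Lemma 5)** The first stage satisfies (1), so we may assume that the current stage does. Symmetry of $M$ and $R$ is clear.

Put $Z=\theta^{-1/2}Q^j$. Its row sums are at most $\mu$, and $\alpha\le Z$ entrywise. A union bound gives $0\le M\le\theta Z^2=Q^{2j}$. This proves the entrywise bounds and the bound on the row sums of $M$.

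For $v\ge0$, we have $0\le v-(1-e^{-v})\le\min\{v,v^2/2\}\le v^{4/3}$. We use this once for the entries of $Z$, and once in the bound
$$M(x,y)/\theta\ge1-\exp\Big(-\sum_u\alpha(x,u)\alpha(y,u)\Big).$$
The result is
$$\frac{R(x,y)}\theta\le\big(Z^2(x,y)\big)^{4/3}+\sum_u\Big(Z(x,u)^{4/3}Z(y,u)+Z(x,u)Z(y,u)^{4/3}\Big).$$
By (1) and Lemma 4, every row of $Q^j$ and of $Q^{2j}$ has $\ell_{4/3}$ norm at most one. Summing over $y$,
$$\sum_yR(x,y)\le\theta\big(\theta^{-4/3}+2\mu\theta^{-2/3}\big)=L^{2z-2\kappa}+2L^{2z-\kappa}\le L^{2(z-\eta)}.$$

For the running time, we claim that row $x$ of $Q$ depends only on the ball of radius $t$ about $x$ in the graph of $W$. This holds at the first stage. Row $x$ of $M$ or $R$ is determined by the rows of $Q^j$ within distance $jt$ of $x$. These are determined by the rows of $Q$ within distance $(2j-1)t$, so the claim passes to the children.

A row of $Q$ can therefore be computed by running the defining recursion on a ball of $O(D^t)$ stubs. This takes time $\tilde O(D^{3t})\le\tilde O(L^{3\eta/4})$. A cloud needs at most $2\mu j$ rows. ■

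**Proof (Of Lemma 6)** Fix a unit vector $\psi\in\mathcal E$. Call a stage *live* if $\|Q\psi\|\ge2e^{st}$. Since $\langle\psi,W\psi\rangle\ge a$, Jensen's inequality for the spectral measure of $\psi$ gives $\|W^{t_0}\psi\|\ge a^{t_0}$. As $a/r=e^{2\kappa}$, the first stage is live.

Take a live stage with no live child. By Jensen's inequality again,
$$\langle\psi,M\psi\rangle+\langle\psi,R\psi\rangle=\langle\psi,Q^{2j}\psi\rangle\ge\|Q\psi\|^{2j}\ge4L^{2s}.$$

Suppose that $\|R\psi\|\ge2L^{2s}$. Lemma 5 gives $\|R\|\le L^{2(z-\eta)}$, so $z-s\ge\eta$. The first child then exists and is live, a contradiction. Hence $\langle\psi,M\psi\rangle\ge2L^{2s}$.

Suppose that $\|M\psi\|\ge2L^{2(s+\eta)}$. Since $\|M\|\le L^{2z}$, we again have $z-s\ge\eta$, and the second child is live. This is also a contradiction, so the stage captures $\psi$. ■

**Proof (Of Lemma 7)** The number of landmark clouds containing a given stub is binomial, with mean at most $K\mu/N\le1$. By a union bound, with high probability no stub lies in more than $\ln N$ of them. A cloud has at most $2\mu$ elements, so part 1 follows.

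For a function $\psi$, define $w_\psi\in\mathbb R^K$ by $w_\psi(i)=N\theta\,\psi(y_i)/K$. We first show that $\langle w_\psi,\phi(x)\rangle$ approximates $M\psi(x)$. Let $\|\psi\|=1$, and let $\mathcal C$ be the cloud of $x$. Given $\mathcal C$, the mean of $\langle w_\psi,\phi(x)\rangle$ over Step 1 is
$$m(\mathcal C)=\theta\sum_y\psi(y)\Big(1-\prod_{u\in\mathcal C}\big(1-\alpha(y,u)\big)\Big).$$
The mean of $m(\mathcal C)$ given $x$ is $M\psi(x)$. There are thus two sources of variance.

The landmarks are independent, and the row sums of $M/\theta$ are at most $\mu^2$. The variance due to Step 1, averaged over $x$ and $\mathcal C$, is therefore at most
$$\frac{\theta^2}K\sum_{x,y}\psi(y)^2\,\frac{M(x,y)}\theta\le\frac{N\theta^2\mu^2}K\le L^{\kappa/2}\theta^2\mu^3=L^{7\kappa/2}.$$

Adding or removing a stub $u$ changes $m(\mathcal C)$ by at most $\theta\sum_y\alpha(y,u)|\psi(y)|$. The matrix $\alpha$ is symmetric with row sums at most $\mu$. By the Efron–Stein inequality, the variance of $m(\mathcal C)$ given $x$, averaged over $x$, is at most
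$$\frac{\theta^2}N\sum_{x,u}\alpha(x,u)\Big(\sum_y\alpha(y,u)|\psi(y)|\Big)^2\le\theta^2\mu^3=L^{3\kappa}.$$

Finally, $\varrho\,\mathbb E|w_\psi|^2=\varrho N^2\theta^2/K\le L^{15\kappa/4}$. For fixed landmark clouds, consider the nonnegative quadratic form
$$\psi\ \mapsto\ \mathbb E\big(\langle w_\psi,\phi(x)\rangle-M\psi(x)\big)^2+\varrho\,|w_\psi|^2$$
on $\mathcal E$. By the three bounds above, its expected trace is $O(kL^{15\kappa/4})=o(L^{4\kappa})$. With high probability, it is thus at most $L^{4\kappa}$ on all unit vectors of $\mathcal E$.

Let $\psi$ be captured by the stage. Since $s\ge\kappa$,
$$\langle w_\psi,g_\psi\rangle\ge\langle\psi,M\psi\rangle-L^{2\kappa}\ge L^{2s},$$
$$w_\psi^\top\Sigma w_\psi\le\big(\|M\psi\|+L^{2\kappa}\big)^2+L^{4\kappa}\le10L^{4s+4\eta}.$$
Part 2 follows from $|\Sigma^{-1/2}g_\psi|^2\ge\langle w_\psi,g_\psi\rangle^2/(w_\psi^\top\Sigma w_\psi)$. ■

**Proof (Of Lemma 8)** Condition on the conclusions of Lemma 7.

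*Estimation.* Let $\Phi$ map $w\in\mathbb R^K$ to the function $x\mapsto\mathbb E[\langle w,\phi(x)\rangle\mid x]$. Then $\Phi^*\Phi\preceq\Sigma$ and $\Gamma_i=\Phi^*P^i\Phi$. The matrix $\Gamma=\Phi^*\Pi\Phi$ has rank at most $k$. For every unit $\psi\in\mathcal E$ it satisfies $g_\psi g_\psi^\top\preceq\Gamma\preceq\Sigma$.

The vectors $\Sigma^{-1/2}\phi(x_i)$ have squared length at most $2\mu\varrho^{-1}\ln N$, and second moment matrix at most $I$. By matrix Bernstein, with high probability each estimate in Step 2 has error at most $\xi^{C_0+1}$ after conjugation by $\Sigma^{-1/2}$. In particular, $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$. Put
$$Z=\hat\Sigma^{-1/2}\hat\Gamma\hat\Sigma^{-1/2},\qquad Z_0=\hat\Sigma^{-1/2}\Gamma\hat\Sigma^{-1/2}.$$
The properties of $p_\xi$ give $\|Z-Z_0\|\le4\xi$, and we have $0\preceq Z_0\preceq2I$.

*Filtering.* On $[-3,3]$, the polynomial $\chi$ takes values in $[0,1]$. It is at most $1/N$ on $[-4\xi,4\xi]$, and at least $1/2$ on $[L^{-5\eta},3]$. All but $k$ eigenvalues of $Z$ lie in the first interval, so $\|\chi(Z)\|_F^2\le k+1$. By Markov's inequality, with high probability
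$$\mathbb E|U^\top\phi(x)|^2\le2\|\chi(Z)\Omega\|_F^2\le2k\ln N.$$

Let $\psi$ be captured, and put $e=\hat\Sigma^{-1/2}g_\psi$. Then $|e|^2\ge L^{-4\eta}/20$ and $ee^\top\preceq Z_0$. Let $e'$ be the projection of $e$ onto the eigenspaces of $Z$ with eigenvalue below $L^{-5\eta}$. Then
$$|e'|^4=\langle e,e'\rangle^2\le e'^\top Z_0\,e'\le(L^{-5\eta}+4\xi)\,|e'|^2.$$
It follows that $|\chi(Z)e|^2\ge\frac14(|e|^2-|e'|^2)\ge L^{-4\eta}/100$.

As $\psi$ varies, the vectors $\chi(Z)e$ lie in a subspace of dimension at most $k$ that is independent of $\Omega$. Since $k_1/k\to\infty$, with high probability $\Omega^\top$ shrinks no vector of this subspace by more than a factor of two. Hence $|U^\top g_\psi|\ge L^{-2\eta}/20$.

*Running time.* We have $K\le m_1$ and $m_1\mu=\tilde O(NL^{-\kappa/4+12(C_0+1)\eta})$. Store the landmark clouds in a dictionary indexed by stubs. By Lemmas 5 and 7, Steps 1 and 2 then take time $\tilde O(m_1\mu L^\eta)$.

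For Step 3, write
$$U=\chi(\hat\Sigma^{-1}\hat\Gamma)\,\hat\Sigma^{-1}\,(\hat\Sigma^{1/2}\Omega),\qquad\hat\Sigma=\varrho I+\Psi^\top\Psi/m_1,$$
where the rows of $\Psi$ are the sampled feature vectors. A column of $\hat\Sigma^{1/2}\Omega$ can be generated as $k_1^{-1/2}(\varrho^{1/2}u+m_1^{-1/2}\Psi^\top u')$, with $u,u'$ standard Gaussian vectors. Each column of $U$ then needs $\tilde O(L^{11\eta})$ multiplications by $\hat\Gamma$ and by $\hat\Sigma^{-1}$.

A multiplication by $\hat\Gamma$ costs $\tilde O(m_1\mu)$. For the inverse, use
$$\hat\Sigma^{-1}=\varrho^{-1}\big(I-\Psi^\top(\Psi\Psi^\top+m_1\varrho I)^{-1}\Psi\big).$$
The inner matrix has trace at most $2m_1$ times its least eigenvalue. A step of coordinate descent costs $\tilde O(\mu)$, if we maintain the product of $\Psi^\top$ with the iterate. In time $\tilde O(m_1\mu)$, both the error and the failure probability become smaller than every power of $1/N$.

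These errors do not matter. In the nested evaluation of $\chi$, both maps being iterated are contractions in the norm $|\hat\Sigma^{1/2}\cdot|$. The errors therefore add, and the slack in the constants of the lemma absorbs them.

The total time is $\tilde O(kNL^{-\kappa/4+(12C_0+23)\eta})$, which is $O(kNL^{-\kappa/8})$ by the choice of $\eta$. ■

### A.3. Proofs from Section 5

Apart from $a,b,d,N,P$ and $\psi_2$, the notation in this subsection is independent of that above. Put $q=d-1$.

Let $H$ be a $d$-regular multigraph on an even number $n$ of vertices, drawn from the configuration model. It is simple with probability bounded away from zero. For $\beta\in[0,1]$, let $\mathbb P_\beta$ give each edge $e=uv$ the sign
$$\sigma_e=\zeta_u\zeta_v\xi_e.$$
Here the $\zeta_u$ are uniform signs, the $\xi_e$ are signs with mean $\beta$, and all are independent.

Let $G$ be the graph on $V(H)\times\{\pm1\}$ that joins $(u,s)$ to $(v,s\sigma_e)$ for each edge $e=uv$. Its adjacency spectrum is the union of the spectra of $A_H$ and of the signed adjacency matrix $A_\sigma$. An eigenvector $\psi$ of $A_\sigma$ lifts to $(u,s)\mapsto s\psi(u)$.

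Put $a_\beta=(q\beta+1/\beta)/d$. On $[q^{-1/2},1]$ this function increases from $b_d$ to $1$. Direct substitution shows that
$$2a_\beta^2=b_d(1+b_d)\qquad\text{when }q\beta^4=1.\tag{5}$$

**Lemma 11 (Spectrum)** *Fix $b\in(b_d,1)$. Conditioned on $H$ being simple, the following hold with high probability.*

1. *All eigenvalues of $A_H/d$ except the top one lie in $[-b,b]$.*
2. *Under $\mathbb P_0$, all eigenvalues of $A_\sigma/d$ lie in $[-b,b]$.*
3. *Suppose $q\beta^2>1$ and $a_\beta>b$. Under $\mathbb P_\beta$, exactly one eigenvalue of $A_\sigma/d$ lies outside $[-b,b]$, and it equals $a_\beta+o(1)$. Its eigenvector $\psi$, scaled to have mean square one, satisfies $\max\psi^2\le n^{1-\delta}$ and $n^{-1}\sum|\psi|\ge\delta$, for a constant $\delta>0$.*

Part 1 is Friedman's theorem, which the same argument recovers.

**Proof** The matrix $A_\sigma$ is conjugate to $A_\xi$ by a diagonal sign matrix, and $A_\xi=A_H$ when $\beta=1$. We first show that, in the unconditioned model,
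$$\mathbb E\,\#\{\text{eigenvalues of }A_\xi/d\text{ outside }[-b,b]\}\le\mathbf 1\{q\beta^2>1\}+o(1).\tag{6}$$
Composing a step polynomial with $x^2$ gives $h:[-1,1]\to[0,1]$ of degree $t=O(\log n)$, with $h\le n^{-2}$ on $[-b_d,b_d]$ and $h\ge1-n^{-2}$ for $|x|\ge b$.

*Expansion in $1/n$.* Consider the model on $m\ge t$ vertices, with $m$ even. A pattern of closed walk with $v$ vertices and $e\le t$ edges contributes a constant multiple of
$$\frac{m(m-1)\cdots(m-v+1)}{(dm-1)(dm-3)\cdots(dm-2e+1)}$$
to the expected trace. Hence $m^{-1}\mathbb E\,\mathrm{tr}\,h(A_\xi/d)=(f/g)(1/m)$, where $g(x)=\prod_{i=1}^t(1-(2i-1)x/d)$ and $f$ is a polynomial of degree at most $t$. In particular $|f(1/m)|\le1$.

Every point of $I=[0,1/(4t^2)]$ is within $1/(16t^4)$ of some such point $1/m\in I$. Markov's polynomial inequality now gives $\max_I|f|\le2$, and then $\max_I|f'|=O(t^4)$ and $\max_I|f''|=O(t^8)$. On $I$ we also have $g\ge1/2$, $|g'|\le t^2$ and $|g''|\le t^4$. By Taylor's theorem,
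$$\mathbb E\,\mathrm{tr}\,h(A_\xi/d)=n\,\nu_0(h)+\nu_1(h)+O(t^8/n).$$
Here $\nu_0$ and $\nu_1$ are the first two coefficients of the expansion for a fixed polynomial, so they are linear functionals.

*The coefficients.* Let $T_\ell$ be the Chebyshev polynomials, and let $B_\xi$ be the signed non-backtracking matrix. The Ihara–Bass formula gives, for $\ell\ge1$,
$$\mathrm{tr}\,B_\xi^\ell=2q^{\ell/2}\,\mathrm{tr}\,T_\ell\big(A_\xi/2\sqrt q\big)+(d/2-1)\,n\,(1+(-1)^\ell).$$
For fixed $\ell$, only walks around a single cycle contribute to the limit of $\mathbb E\,\mathrm{tr}\,B_\xi^\ell$. The expected number of $i$-cycles tends to $q^i/(2i)$. The limit is therefore
$$\sum_{i\mid\ell}q^i\,\big(\mathbb E\,\xi^{\ell/i}\big)^i=(q\beta)^\ell+O(\ell q^{\ell/2}).$$
If $q\beta^2>1$, then $T_\ell(a_\beta/b_d)=\frac12(\beta\sqrt q)^\ell+O(1)$. In all cases, it follows that
$$\nu_0\big(T_\ell(\cdot/b_d)\big)=O(1),\qquad\nu_1\big(T_\ell(\cdot/b_d)\big)=\mathbf 1\{q\beta^2>1\}\,T_\ell(a_\beta/b_d)+O(\ell+1).$$
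The coefficients of $h$ in the basis $T_\ell(\cdot/b_d)$ are at most $2n^{-2}$ in absolute value. Thus $\mathbb E\,\mathrm{tr}\,h(A_\xi/d)=\mathbf 1\{q\beta^2>1\}\,h(a_\beta)+o(1)$. This proves (6), and with it parts 1 and 2.

*The outlier.* Let $A^{(\ell)}$ be the matrix of signed counts of non-backtracking walks of length $\ell$. It satisfies $A_\xi A^{(\ell)}=A^{(\ell+1)}+qA^{(\ell-1)}$ for $\ell\ge2$. For $w_\ell=(q\beta)^{-\ell}A^{(\ell)}\mathbf 1$, this gives
$$(A_\xi-da_\beta)\,w_\ell=q\beta\,(w_{\ell+1}-w_\ell)+\beta^{-1}(w_{\ell-1}-w_\ell).$$
On the $d$-regular tree, the value of $w_\ell$ at the root is a martingale in $\ell\ge1$ with mean $d/q$. Its increments have variance $O((q\beta^2)^{-\ell})$.

By local convergence to the tree, with high probability $w_\ell$ has mean square at least one, and its residual above tends to zero as the constant $\ell$ grows. So $A_\xi/d$ has an eigenvalue $a_\beta+o(1)$. By (6), with high probability it is the only one outside $[-b,b]$. For a large fixed $\ell$, its eigenvector has correlation at least $1/2$ with the bounded vector $w_\ell$. This gives the lower bound on $n^{-1}\sum|\psi|$.

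Now take $\ell=\lfloor\frac15\log_qn\rfloor$. With high probability, every ball of radius $\ell$ contains at most one cycle (Lubetzky and Sly, 2010). The entries of $A^{(\ell)}$ are then at most two in absolute value, so its rows have squared length $O(q^\ell)$. Write the outlying eigenvalue of $A_\xi$ as $\omega+q/\omega$, with $\omega=q\beta+o(1)$ and $\omega\le q$. The recurrence shows that $A^{(\ell)}$ multiplies $\psi$ by at least $\omega^\ell$. By Cauchy–Schwarz, $\max\psi^2=O(n(q/\omega^2)^\ell)\le n^{1-\delta}$. ■

An *exposure* chooses a half-edge of $H$ that has not yet been seen, and reveals its partner and its sign.

**Lemma 12 (Indistinguishability)** *Let $c>0$ and $0<\beta<q^{-1/4}$. For any adaptive algorithm making $m\le n^{1-c}$ exposures, the transcripts under $\mathbb P_\beta$ and $\mathbb P_0$ have total variation distance $o(1)$. The same holds conditioned on $H$ being simple.*

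We may assume that the algorithm is deterministic. Let $e_1,\dots,e_m$ be the exposed edges, and let $H_t$ consist of the first $t$ of them. Let $v_t$ be the vertex whose half-edge is chosen at time $t$. Call $e_t$ a *collision* if its other endpoint is $v_t$ or is a vertex of $H_{t-1}$.

For an edge set $F$, let $\mathrm{col}(F)$ count its collisions, and let $\sigma_F$ be the product of its signs. For a vertex set $U$, define
$$Z_t(U,\ell)=\sum_F\beta^\ell\sigma_F,\qquad V_t(U,\ell)=\sum_F\beta^{2\ell}\,\Theta^{\mathrm{col}(F)},\qquad\Theta=\ln^6n.$$
Both sums run over the sets $F\subseteq H_t$ with $\ell$ edges whose set of odd-degree vertices is $U$.

Because the algorithm chooses $H_t$ after seeing signs, the terms of $Z_t$ need not be orthogonal. The next lemma shows that the factor $\Theta$ pays for this.

**Lemma 13 (Adaptive Moments)** *Let $p=\lceil\ln^2n\rceil$ and $R_t(U,\ell)=|Z_t(U,\ell)|/\sqrt{V_t(U,\ell)}$, with $0/0=0$. Under $\mathbb P_0$, for all $t$, $U$ and $\ell$,*
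$$\|R_t(U,\ell)\|_p\le\big(1+O(1/\ln n)\big)^\ell.$$

**Proof** Let $\rho_\ell$ be the maximum of the left side over $t$ and $U$, so that $\rho_0=1$. Fix $U$ and $\ell\ge1$, and drop them from the notation. Let $U_s$ be $U$ with the two endpoints of $e_s$ toggled. Grouping the sets $F$ by their last edge gives
$$Z_t=\sum_{s\le t}\sigma_{e_s}c_s,\qquad V_t=\sum_{s\le t}\beta^2\,\Theta^{\mathrm{col}(e_s)}\,V_{s-1}(U_s,\ell-1),$$
where $c_s=\beta Z_{s-1}(U_s,\ell-1)$. Let $R^*=\max_sR_{s-1}(U_s,\ell-1)$. There are at most $n^3$ choices for $s$ and the endpoints of $e_s$, so $\|R^*\|_p\le n^{3/p}\rho_{\ell-1}$.

An edge that is not a collision has a new endpoint. It contributes to $Z_t$ only if that endpoint is in $U$ and all of $U$ has been seen once the edge is exposed. At most one such edge exists, and it contributes at most $R^*\sqrt{V_t}$ in absolute value.

For the collisions, fix a power of two $v$, and let
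$$M_v=\sum_{s\le t}\sigma_{e_s}c_s\,\mathbf 1\{e_s\text{ is a collision},\ V_s\le v\}.$$
The coefficient of $\sigma_{e_s}$ is known before this fair sign is revealed. The squared coefficients sum to at most $(R^*)^2v/\Theta$. By Burkholder's inequality, $\|M_v\|_p\le p\sqrt{v/\Theta}\,\|R^*\|_p$.

When $v/2<V_t\le v$, the collisions contribute exactly $M_v$ to $Z_t$. Nonzero values of $V_t$ lie in $[\beta^{2m},(2\Theta)^m]$, so at most $n$ values of $v$ are needed. Altogether,
$$\rho_\ell\le\big(1+n^{1/p}p\sqrt{2/\Theta}\big)\,n^{3/p}\rho_{\ell-1}=\big(1+O(1/\ln n)\big)\,\rho_{\ell-1}.\qquad■$$

**Lemma 14 (Cycles)** *If $0<x<q^{-1/2}$, then under $\mathbb P_0$ the sum of $x^{|C|}\Theta^{\mathrm{col}(C)}$ over the cycles $C$ of $H_m$ tends to zero in probability.*

**Proof** Given the past, the partner at any step belongs to a specified vertex with probability at most $2/n$.

*Collisions are sparse.* Let $\ell_1=\lfloor\frac c2\log_dn\rfloor$. Let $X_i(t)$ be the set of endpoints of paths in $H_t$ with at most $\ell_1$ edges and at least $i$ collisions, with $X_0(t)=V(H)$. Call a collision $e_s$ *$i$-bad* if it has an endpoint in $X_i(s-1)$. The conditional probability of this event is at most
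$$\tfrac2n\big(3m\,\mathbf 1\{v_s\in X_i(s-1)\}+|X_i(s-1)|\big).$$
Each vertex serves as $v_s$ at most $d$ times. The expected number of $i$-bad collisions is thus $O(m/n)\,\mathbb E|X_i(m)|$.

Consider a path with at most $\ell_1$ edges and at least $2i+1$ collisions, and let $e_s$ be its latest collision. One side of $e_s$ contains at least $i$ collisions. Take the segment from $e_s$ to the farthest collision on that side. Its latest edge must be $e_s$, since an interior edge exposed last would itself be a collision. So $e_s$ is $i$-bad, and the ends of the path are within distance $\ell_1$ of it. Therefore
$$\mathbb E|X_{2i+1}(m)|\le O(d^{\ell_1}m/n)\,\mathbb E|X_i(m)|\le O(n^{-c/2})\,\mathbb E|X_i(m)|.$$

Iterating $\lceil3/c\rceil$ times gives a constant $i_0$ for which $X_{i_0}(m)$ is empty with high probability. Every cycle then has $O(1+|C|/\ln n)$ collisions. For any fixed $y\in(x,q^{-1/2})$, this yields
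$$x^{|C|}\,\Theta^{\mathrm{col}(C)}\le\Theta^{O(1)}\,y^{|C|}.\tag{7}$$

*Small sets contain few paths.* Choose $\omega>\sqrt q$ with $y\omega<1$, and then a constant $\ell_0$ with $4(\ell_0+1)q^{\ell_0/2}\le\omega^{\ell_0}$. The unsigned matrix $A^{(\ell_0)}$ is a polynomial in $A_H$, and this polynomial is bounded by $2(\ell_0+1)q^{\ell_0/2}$ on $[-2\sqrt q,2\sqrt q]$.

Apply (6) with $\beta=1$ and $b$ close to $b_d$. With high probability, $A^{(\ell_0)}$ then has norm at most $3(\ell_0+1)q^{\ell_0/2}$ on the vectors orthogonal to $\mathbf 1$. On a set of at most $2m$ vertices, the constant eigenvector adds only $O(m/n)$. So every principal submatrix of that size has norm at most $\omega^{\ell_0}$. Cutting paths into pieces of length $\ell_0$, we find that $H_m$ contains $O(m\omega^\ell)$ paths of length $\ell$, uniformly in $\ell$.

*Closing cycles.* Each cycle is created when some $e_t$ closes a path of $H_{t-1}$ that starts at $v_t$. On the event above, the conditional expectations of the increments of $\sum_Cy^{|C|}$ thus add up to at most
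$$\frac{2d}n\sum_{\ell\ge0}O(m\omega^\ell)\,y^\ell=O(n^{-c}).$$
Stop the process before these conditional expectations exceed this bound, and apply Markov's inequality. This shows that $\sum_Cy^{|C|}\le n^{-c/2}$ with high probability. The lemma follows from (7). ■

**Proof (Of Lemma 12)** The graph $H$ has the same law under both measures. The likelihood ratio of the transcript, even with all of $H$ appended at the end, is therefore
$$Z=\mathbb E_\zeta\prod_{e=uv\in H_m}(1+\beta\sigma_e\zeta_u\zeta_v)=1+\sum_{\ell\ge1}Z_m(\emptyset,\ell).$$
Since $q\beta^4<1$, we can choose $\varepsilon>0$ with $x=(1+\varepsilon)\beta^2<q^{-1/2}$. By Cauchy–Schwarz,
$$(Z-1)^2\le\Big(\sum_{\ell\ge1}(1+\varepsilon)^{-\ell}R_m(\emptyset,\ell)^2\Big)\Big(\sum_{\ell\ge1}(1+\varepsilon)^\ell\,V_m(\emptyset,\ell)\Big).$$
By Lemma 13, the first factor has bounded expectation under $\mathbb P_0$. An edge set with even degrees is an edge-disjoint union of cycles, so the second factor is at most $\exp(\sum_Cx^{|C|}\Theta^{\mathrm{col}(C)})-1$. By Lemma 14, this tends to zero in probability.

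Hence the total variation distance $\mathbb E_0(1-Z)_+$ tends to zero. Simplicity is an event about $H$ whose probability is bounded below, so the conditioned statement follows. ■

**Proof (Of Theorem 9)** By (5), we can choose $\beta$ with $q\beta^4<1<q\beta^2$ and $a_\beta>a$. Draw $G$ from $\mathbb P_\beta$, conditioned on $H$ being simple. Part 1 follows from Lemma 11, after decreasing $\delta$.

For part 2, suppose that $|\langle f,\psi_2\rangle|\ge\varepsilon$ with probability at least $\varepsilon$ along a subsequence. We may enforce the oracle's budgets on every input, by having it answer zero when one is exceeded. Consider
$$\mathcal T=\Big\langle f,\Big(\frac{I+P}2\Big)^tf\Big\rangle-\langle f,1\rangle^2.$$
By Lemma 11, under $\mathbb P_0$ we have $\mathcal T\le(\frac{1+b}2)^t$ with high probability. Under $\mathbb P_\beta$ we have $\mathcal T\ge\varepsilon^2(\frac{1+a}2)^t$ with probability at least $\varepsilon-o(1)$. Fix a constant $t$ for which the second bound is at least twice the first.

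We can estimate $\mathcal T$ to within $o(1)$ by evaluating $f$ at the ends of $\lceil\ln n\rceil$ lazy walks. Reading a word of $G$ needs at most $d$ exposures. We have thus distinguished $\mathbb P_\beta$ from $\mathbb P_0$ with $O(n^{1-c}\ln n)$ exposures, contradicting Lemma 12.

Finally, suppose that an oracle makes the left side of (3) vanish with probability bounded below. Choose a uniformly random unit vector $e\in\mathbb R^2$, and put $f=\mathrm{sign}\langle e,\hat F\rangle$. With probability bounded below, $\|\langle e,\hat F\rangle-\psi_2\|\le\delta/4$. On that event, part 1 gives $\langle f,\psi_2\rangle\ge\delta/2$, which contradicts part 2. ■

**Proof (Of Corollary 10)** Take $d=3$, and replace each edge of $G$ by a path of $m$ edges, where $m$ is now an odd constant. Name the new nodes after the nearer half-edge, so that reading a word still needs $O(1)$ exposures.

Let $0<\vartheta<\pi/m$. Along the path from $u$ to $v$, an eigenvector of the new walk with eigenvalue $\cos\vartheta$ must take the values
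$$\frac{\sin((m-i)\vartheta)\,\psi(u)+\sin(i\vartheta)\,\psi(v)}{\sin m\vartheta},\qquad0\le i\le m.$$
The equation at the old nodes then reads $P\psi=\cos(m\vartheta)\,\psi$, where $P$ is the walk on $G$.

So the eigenvalues near one are transformed by the increasing map $x\mapsto\cos(m^{-1}\arccos x)$, under both $\mathbb P_\beta$ and $\mathbb P_0$. The norms of $\psi_2$ change by bounded factors. The proof of Theorem 9 therefore applies to the subdivided graphs, with $\ell=1-\cos(m^{-1}\arccos b)$ and
$$\frac{\lambda_2}\ell\le\frac{1-\cos(m^{-1}\arccos a)}{1-\cos(m^{-1}\arccos b)}.$$
Let $m$ grow, let $b$ decrease to $b_3=2\sqrt2/3$, and let $a$ increase to $\sqrt{b_3(1+b_3)/2}$. The right side tends to
$$\left(\frac{\arccos\sqrt{b_3(1+b_3)/2}}{\arccos b_3}\right)^2=\left(\frac{0.294318\ldots}{0.339836\ldots}\right)^2=0.75005\ldots<0.7501.$$
Suitable fixed values of $m$, $a$ and $b$ give the corollary. ■
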